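# The Oracle Complexity of the Clipped ℓ∞,1 Ball and a Barrier for Separable Mirror Descent

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to absolute constants, how many gradient queries are needed to minimize a convex function over the clipped $\ell_{\infty,1}$ ball used in group-structured adversarial attacks. Consider $k$ groups of equal size $m$, a budget $D\in[1,k]$, the box constraints of any image, and objectives that are 1-Lipschitz in the group norm. For $\varepsilon$ below an absolute constant, reaching error $\varepsilon D$ takes

$$\Theta\Big(\varepsilon^{-2}\Big(m+\log\frac{k}{\max\{D,\varepsilon^{-2}\}}\Big)\Big)\ \text{ queries if }\varepsilon\ge k^{-1/2},\qquad \Theta\Big(km\log\frac{2}{\varepsilon\sqrt k}\Big)\ \text{ otherwise.}$$

The lower bounds hold for randomized algorithms. The upper bounds count queries, not running time.

We then show that Mirror Descent with a fixed, symmetric, separable potential and exact projections, started at zero, falls short of this rate. If $m\ge12$ and $\varepsilon\ge(D/k)^{1/3}$, the best such potential needs $\Theta(m\log(k/D)/\varepsilon^2)$ iterations, even with step sizes chosen in hindsight. A non-separable potential attains the optimal $\Theta((m+\log(k/D))/\varepsilon^2)$.

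## 1 Introduction

Structured adversarial attacks perturb a few regions of an image, and their cost is commonly measured in backward passes. Anonymous (2027) generalizes $\ell_1$-APGD (Croce & Hein, 2021) to this setting. Given a partition $I_1,\dots,I_k$ of the coordinates, that work runs Mirror Descent (MD) over

$$\mathcal C=\Big\{x\in\mathbb R^d:\ \|x\|:=\sum_{j=1}^k\max_{i\in I_j}|x_i|\le D,\quad -l_i\le x_i\le u_i\ \ \forall i\Big\}.\tag{1}$$

It computes the exact Bregman projection onto $\mathcal C$ for symmetric separable potentials. It then selects a smoothed entropy and reports fewer backward passes than earlier attacks, without giving a convergence rate.

We ask how far the number of backward passes can be reduced in the worst case, both by an arbitrary algorithm and by tuning the potential and step sizes within that framework. For convex Lipschitz objectives, equal group sizes and $\varepsilon$ below an absolute constant, our contributions are:

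- We determine the oracle complexity of $\mathcal C$ jointly in $k$, $m$, $D$ and $\varepsilon$ (Theorem 3.1). For $\varepsilon\ge k^{-1/2}$, the upper bound comes from a multiscale entropic cutting-plane method. It improves on the usual MD guarantee even for the $\ell_1$ ball, where it replaces $\log k$ by $\log(2+k\varepsilon^2)$.
- We prove a larger lower bound for every symmetric separable potential, provided $m\ge12$ and $k\varepsilon^2\ge44D$ (Theorem 3.2). For each potential, one fixed function defeats all step-size sequences at once.
- For $m\ge12$ and $\varepsilon\ge(D/k)^{1/3}$, we conclude that the smoothed entropy is optimal among these potentials, up to constants. Separability itself costs a factor $\Theta(\min\{m,\log(k/D)\})$ (Corollary 3.4).

Section 2 reviews earlier work, Section 3 states the results with proof sketches, and Section 4 concludes. Complete proofs are in the Appendix.

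## 2 Related Work

Nemirovski & Yudin (1983) established the classical complexity bounds for cubes and $\ell_p$ balls. Braun et al. (2017) extended the lower bounds to randomized algorithms. Recent work treats mismatched norms (Bullins et al., 2026; Loginov et al., 2026) and the Euclidean ball in all dimensions (arXiv:2612.37288).

Fat-shattering dimension bounds oracle complexity from below (Srebro & Sridharan, 2012), and Mendelson & Schechtman (2004) estimate it for $\ell_p$ balls. We therefore do not claim the $\ell_1$ case of our oracle lower bound as new. Our sign-matrix construction is of the kind used by Figiel & Johnson (1980). Restricting $\mathcal C$ to one group, or to one coordinate per group, does not give the term $m/\varepsilon^2$, and we know of no earlier tight bound for $\mathcal C$.

Our cutting-plane method combines Maurey's empirical method (Pisier, 1981) with entropy projections onto all past cuts, as in totally corrective boosting (Warmuth et al., 2006). Its use of many scales is in the spirit of sequential chaining (Rakhlin et al., 2015). To our understanding, related sequential complexities also underlie Bullins et al. (2026).

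Several works limit particular classes of potentials in online learning. Levy & Duchi (2019) treat quadratic potentials. Gupta et al. (2026) separate block-norm potentials from Euclidean and entropic ones at standard step sizes. Johnson et al. (2025) show that fixed separable regularizers are not anytime optimal on $\ell_p$ balls with $p>2$. Theorem 3.2 instead concerns one fixed objective and unrestricted step sizes. It builds on the observation of Klein & Young (2015) that some matrix games have no sparse near-optimal strategy. We force MD to pay that cost $\Omega(m)$ times over.

## 3 Complexity Framework

**Assumption 1.** *All groups have size $m$, so $d=km$. Moreover, $1\le D\le k$, and $l_i,u_i\in[0,1]$ with $\max\{l_i,u_i\}\ge1/2$ for all $i$.*

Every image $z\in[0,1]^d$ gives such a box through $l=z$ and $u=1-z$. After flipping signs, we assume $u_i\ge1/2$ throughout.

Let $\mathcal F$ be the class of convex functions on $\mathbb R^d$ that are 1-Lipschitz for $\|\cdot\|$. Their subgradients satisfy
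$$\|g\|_*:=\max_j\sum_{i\in I_j}|g_i|\le1.$$
A query returns a function value and a subgradient. Write $f^*=f(x^*)=\min_{\mathcal C}f$. An *$\varepsilon$-solution* is a point $x\in\mathcal C$ with $f(x)\le f^*+\varepsilon D$.

Let $N(\varepsilon)$ be the least number of queries with which a randomized algorithm finds an $\varepsilon$-solution with probability at least $2/3$, for every $f\in\mathcal F$ and every subgradient oracle. All implied constants are absolute, $\varepsilon_0>0$ is a sufficiently small absolute constant, and $\log_+=\max\{\log,0\}$.

### 3.1 Oracle Complexity

**Theorem 3.1.** *Suppose Assumption 1 holds and $0<\varepsilon\le\varepsilon_0$. Put $\Lambda=\log_+\big(k/\max\{D,\varepsilon^{-2}\}\big)$. Then*

$$N(\varepsilon)\asymp\begin{cases}(m+\Lambda)/\varepsilon^2,&\varepsilon\ge k^{-1/2},\\ km\log\big(2/(\varepsilon\sqrt k)\big),&\varepsilon<k^{-1/2}.\end{cases}$$

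*The lower bound allows queries anywhere in $\mathbb R^d$. The upper bound is attained by deterministic algorithms that query only in $\mathcal C$.*

**Proof Sketch.** For the lower bound, we map $\mathcal C$ linearly onto sets that contain cubes of dimension about $m\min\{k,\varepsilon^{-2}\}$ and $\Lambda/\varepsilon^2$.

For the upper bound, we view a feasible point as the mean of a random signed group. A multiset of about $\varepsilon^{-2}$ samples approximates the point in any fixed direction and carries only $O((m+\Lambda)/\varepsilon^2)$ nats. We would like each cut to reveal a constant amount of this information. A cut through the mean may remove very little probability, but only if some of the removed points lie far from it. Such points can be detected from fewer samples, so we measure progress at all sample sizes together. For $\varepsilon<k^{-1/2}$, a volume argument takes over.

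### 3.2 Separable Mirror Descent

MD with exact projections starts at $x_1=0$ and iterates

$$x_{t+1}=\arg\min_{x\in\mathcal C}\ \eta_t\langle g_t,x\rangle+\mathcal B_\Phi(x,x_t),\qquad g_t\in\partial f(x_t),\tag{2}$$

where $\mathcal B_\Phi$ is the Bregman divergence of $\Phi$.

**Assumption 2.** *$\Phi(x)=\sum_i\phi_i(x_i)$, where each $\phi_i:\mathbb R\to\mathbb R$ is even, differentiable and strictly convex.*

Anonymous (2027) considers the case where all $\phi_i$ are equal.

**Theorem 3.2.** *Suppose Assumptions 1 and 2 hold, $m\ge12$, $\varepsilon\le\varepsilon_0$ and $k\varepsilon^2\ge44D$. There are a maximum of affine functions $f\in\mathcal F$ and an integer*

$$T\gtrsim\frac{m}{\varepsilon^2}\log\frac{k\varepsilon^2}{D}$$

*with the following property. If each $g_t$ is the gradient of an active affine piece, then for every sequence $\eta_t\ge0$, no convex combination of $x_1,\dots,x_T$ is an $\varepsilon$-solution.*

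**Proof Sketch.** We place a linear reward on the groups where $\Phi$ is steepest, and a matrix game on single coordinates of the other groups. Over any window of about $\varepsilon^{-2}\log(k\varepsilon^2/D)$ steps, the game pushes some of these coordinates as hard as the reward pushes an entire group. The projection must cancel this push to keep the iterates feasible. Its multiplier is shared by all groups, so it cancels the reward too. Each window therefore advances a rewarded group by only a constant number of coordinates.

**Proposition 3.3.** *Under Assumption 1, the average iterate of (2) with a suitable constant step size is an $\varepsilon$-solution after*

*(a) $\lceil4m\log(1+k/D)/\varepsilon^2\rceil$ iterations, if $\phi_i(z)=(|z|+\beta)\log(1+|z|/\beta)-|z|$ with $\beta=D/k$;*

*(b) $\lceil4(m+\log(k/D))/\varepsilon^2\rceil$ iterations, if $\Phi$ is the convex conjugate of*
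$$\Phi^*(\theta)=2D\log\Big(\frac1k\sum_{j=1}^k\prod_{i\in I_j}\cosh\theta_i\Big).$$

Both parts follow from the standard MD analysis. The potential in (b) is that of exponential weights on signed groups.

**Corollary 3.4.** *Suppose Assumption 1 holds, $m\ge12$ and $(D/k)^{1/3}\le\varepsilon\le\varepsilon_0$. The best potential satisfying Assumption 2 needs $\Theta(m\log(k/D)/\varepsilon^2)$ iterations in the worst case. In contrast, $N(\varepsilon)\asymp(m+\log(k/D))/\varepsilon^2$, and the potential in (b) attains this rate.*

*Proof.* In this range, $k\varepsilon^2/D\ge(k/D)^{1/3}\ge1/\varepsilon_0\ge44$ and $\log(k\varepsilon^2/D)\le\Lambda\le\log(k/D)$. Apply the three preceding results. ∎

### 3.3 Application to Group-Structured Attacks

An attack maximizes a loss over $\mathcal C$. Lipschitz losses include the concave ones, so both lower bounds apply to worst-case guarantees for maximizing general Lipschitz losses.

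When $m\ge\log k$, as for the $15\times15$ grid of Anonymous (2027), Theorem 3.1 simplifies to
$$N(\varepsilon)\asymp km\log\big(1+1/(k\varepsilon^2)\big).$$
This does not depend on $D$. At a fixed relative accuracy, a small sparsity budget is as hard to optimize over as the entire box.

## 4 Conclusion

We determined the oracle complexity of convex Lipschitz minimization over the clipped $\ell_{\infty,1}$ ball with equal groups. In the range of Corollary 3.4, the costs $m$ and $\log(k/D)$ add for the best algorithm and multiply for separable MD.

Our cutting-plane methods are efficient in queries, and we claim no bound on their running time. Theorem 3.2 concerns update (2). It does not address momentum, potentials that change over time, or the relaxed projection of Anonymous (2027). Unequal groups and fast implementations of the optimal rate are left for future work.

## References

- Anonymous. A mirror descent framework for adversarial attacks over the clipped $l_{\infty,1}$ ball and group sparsity constraints. ICLR submission, 2027.
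- G. Braun, C. Guzmán, S. Pokutta. Lower bounds on the oracle complexity of nonsmooth convex optimization via information theory. *IEEE Trans. Inf. Theory*, 2017.
- B. Bullins, C. Guzmán, D. Martínez-Rubio, M. Molina. The first-order oracle complexity of Lipschitz convex optimization in nondual settings. arXiv:2609.20687, 2026.
- F. Croce, M. Hein. Mind the box: $l_1$-APGD for sparse adversarial attacks on image classifiers. *ICML*, 2021.
- T. Figiel, W. B. Johnson. Large subspaces of $\ell_\infty^n$ and estimates of the Gordon–Lewis constant. *Israel J. Math.*, 1980.
- B. Grünbaum. Partitions of mass-distributions and of convex bodies by hyperplanes. *Pacific J. Math.*, 1960.
- S. Gupta, J. Moondra, M. Singh. Block-norm geometries for online mirror descent with sparse losses. arXiv:2602.13177, 2026.
- E. Johnson, D. Martínez-Rubio, C. Pike-Burke, P. Rebeschini. On the necessity of adaptive regularisation. arXiv:2506.19752, 2025.
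- P. Klein, N. E. Young. On the number of iterations for Dantzig–Wolfe optimization and packing-covering approximation algorithms. *SIAM J. Comput.*, 2015.
- D. Levy, J. C. Duchi. Necessary and sufficient geometries for gradient methods. *NeurIPS*, 2019.
- T. Loginov et al. The complexity of convex optimization with mismatched geometry. arXiv:2609.32910, 2026.
- A. Nemirovski, D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.
- *Optimal oracle complexity across all dimensions with quadratic work per iteration*. arXiv:2612.37288, 2026.
- G. Pisier. Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*, 1981.
- A. Rakhlin, K. Sridharan, A. Tewari. Online learning via sequential complexities. *JMLR*, 2015.
- G. Schechtman. Random embeddings of Euclidean spaces in sequence spaces. *Israel J. Math.*, 1981.
- N. Srebro, K. Sridharan. On convex optimization, fat shattering and learning. Note, 2012.
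- J. D. Vaaler. A geometric inequality with applications to linear forms. *Pacific J. Math.*, 1979.
- M. Warmuth, J. Liao, G. Rätsch. Totally corrective boosting algorithms that maximize the margin. *ICML*, 2006.

# Appendix

## A Cited Results

**Fact 1** (Schechtman, 1981). There is an absolute $c_0\in(0,1)$ such that, whenever $1\le n\le\max\{1,c_0b\}$, some $H\in\{\pm1\}^{b\times n}$ satisfies $\|Hv\|_1\ge c_0b\|v\|_2$ for all $v$. The case $n=1$ is trivial.

**Fact 2** (Braun et al., 2017). There is an absolute $\delta_0\in(0,1/2]$ with the following property. Consider convex functions on $[-1,1]^R$, accessed through values and subgradients of $\ell_1$ norm at most 1. For $\delta\le\delta_0$, a randomized algorithm that reaches error $\delta$ with probability at least $2/3$ needs $\Omega(R\log(1/\delta))$ queries in the worst case.

**Fact 3** (Grünbaum, 1960). A halfspace whose boundary passes through the centroid of a convex body contains at most a fraction $1-1/e$ of its volume.

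**Fact 4** (Vaaler, 1979). If $A$ has $d$ linearly independent columns, then $\operatorname{vol}\{y:\|Ay\|_\infty\le1\}\ge2^d\det(A^\top A)^{-1/2}$.

## B Proof of Theorem 3.1

### B.1 Upper Bound for $\varepsilon\ge k^{-1/2}$

An *atom* is a vector with entries $\pm1$ on one group and zero elsewhere. There are $k2^m$ atoms $v$, and $|\langle g,v\rangle|\le1$ whenever $\|g\|_*\le1$.

For a distribution $p$ on atoms, put $x(p)=D\,\mathbb E_pv$. Let $P$ be the compact set of distributions that give each group probability at most $1/D$ and satisfy $x(p)\in\mathcal C$.

Every $x\in\mathcal C$ equals $x(p)$ for some $p\in P$. To see this, choose $t_j\in[\max_{i\in I_j}|x_i|,1]$ with $\sum_jt_j=D$. Draw group $j$ with probability $t_j/D$, and then draw independent signs with means $x_i/t_j$.

Let $p_0$ be uniform on the atoms. Since no atom has probability above $1/D$,

$$\mathrm{KL}(p\,\|\,p_0)\le\log(k2^m/D)\qquad\text{for all }p\in P.\tag{3}$$

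Let $Q_n(p)$ be the law of the *unordered* multiset of $n$ independent draws from $p$.

**Lemma B.1.** *For each $n$ there is a distribution $\pi_n$ of full support such that, for all $p\in P$,*
$$\mathrm{KL}(Q_n(p)\,\|\,\pi_n)\le n\Big(m+2+\log_+\frac{k}{\max\{D,n\}}\Big).$$

*Proof.* If $n\le D$, take $\pi_n=Q_n(p_0)$ and apply data processing and (3). If $n>D$, take $\pi_n$ uniform on multisets. The divergence is then at most $\log\binom{k2^m+n-1}{n}\le n\log\big(e(1+k2^m/n)\big)$. ∎

For each integer $r\ge0$ with $2^{r-1}\varepsilon<3$, define
$$a_r=2^{r-1}\varepsilon,\qquad w_r=3^{-r-1},\qquad n_r=\big\lceil8a_r^{-2}\log(8/w_r)\big\rceil.$$
For a probability measure $\nu$ on $P$, define
$$\nu^{(r)}=\int Q_{n_r}(p)\,d\nu(p),\qquad\Psi(\nu)=\sum_r\frac1{w_r}\mathrm{KL}\big(\nu^{(r)}\,\|\,\pi_{n_r}\big).$$

We have $4^{-r}\varepsilon^{-2}\le n_r\lesssim(r+1)4^{-r}\varepsilon^{-2}$. Convexity of KL and Lemma B.1 give

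$$0\le\Psi(\nu)\lesssim\varepsilon^{-2}\sum_{r\ge0}(3/4)^r(r+1)(m+2+\Lambda+2r)\lesssim\frac{m+\Lambda}{\varepsilon^2}.\tag{4}$$

> **Algorithm 1** Multiscale Entropic Cutting Planes
>
> 1. Set $V_1=P$ and $t=1$.
> 2. Let $\nu_t$ minimize $\Psi$ over probability measures on $V_t$.
> 3. Query $x_t=\int x(p)\,d\nu_t(p)\in\mathcal C$ and receive $g_t$.
> 4. Set $V_{t+1}=\{p\in V_t:\langle g_t,x(p)-x_t\rangle\le-\varepsilon D\}$.
> 5. If $V_{t+1}$ is empty, return the best queried point. Otherwise increment $t$ and go to step 2.

The minimizer exists because $V_t$ is compact and $\Psi$ is weakly continuous. When the algorithm stops, a representative of $x^*$ has been removed at some step $t$. At that step, $f(x_t)-f^*\le\langle g_t,x_t-x^*\rangle<\varepsilon D$, so the output is an $\varepsilon$-solution. By (4), the next lemma gives the claimed number of queries.

**Lemma B.2.** *If $V_{t+1}$ is nonempty, then $\Psi(\nu_{t+1})\ge\Psi(\nu_t)+1/8$.*

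*Proof.* Put $U(p)=\varepsilon+\langle g_t,x(p)-x_t\rangle/D$. Then $U\le3$ on $P$, $U\le0$ on $V_{t+1}$, and $U$ has mean $\varepsilon$ under $\nu_t$. Integrating its tail,
$$\varepsilon\le a_0+\sum_ra_r\,\nu_t(U>a_r).$$
Since $a_0+\sum_ra_rw_r\le\varepsilon$, some level $r$ satisfies $\nu_t(U>a_r)\ge w_r$.

Let $\bar v$ be the average of a multiset of $n_r$ atoms, and consider the event
$$E=\{\varepsilon+\langle g_t,\bar v-x_t/D\rangle>a_r/2\}.$$
Under $Q_{n_r}(p)$, the statistic defining $E$ has mean $U(p)$. By Hoeffding's inequality, a deviation of at least $a_r/2$ in a given direction has probability at most $\exp(-n_ra_r^2/8)\le w_r/8$. Hence
$$\nu_t^{(r)}(E)\ge w_r/2,\qquad\nu_{t+1}^{(r)}(E)\le w_r/8.$$
The Hellinger bound $\mathrm{KL}(\alpha\|\alpha')\ge(\sqrt{\alpha(E)}-\sqrt{\alpha'(E)})^2$ now gives $\mathrm{KL}(\nu_{t+1}^{(r)}\|\nu_t^{(r)})\ge w_r/8$.

The segment from $\nu_t$ to $\nu_{t+1}$ is feasible at step $t$. The one-sided derivative $\Psi'$ along it at $\nu_t$ is therefore nonnegative. In particular, each $\nu_{t+1}^{(r')}$ is absolutely continuous with respect to $\nu_t^{(r')}$, since otherwise $\Psi'=-\infty$. The three-point identity for KL yields
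$$\Psi(\nu_{t+1})-\Psi(\nu_t)=\Psi'+\sum_{r'}\frac1{w_{r'}}\mathrm{KL}\big(\nu_{t+1}^{(r')}\,\|\,\nu_t^{(r')}\big)\ge\frac18.\qquad∎$$

### B.2 Upper Bound for $\varepsilon<k^{-1/2}$

We run the center-of-gravity method from $B=\{\|x\|\le2D\}$. The identity $d!\operatorname{vol}\{\|x\|\le1\}=\int e^{-\|x\|}dx=(2^mm!)^k$ gives $\operatorname{vol}B\le(4eD/k)^d$.

Let $z_t$ be the centroid of the current body, and let $x_t$ be a nearest point of $\mathcal C$ in $\|\cdot\|$.

- If $\|z_t-x_t\|\le\varepsilon D/2$, query $x_t$ and let $g_t$ be the returned subgradient.
- Otherwise, let $g_t$ be a subgradient of $\operatorname{dist}(\cdot,\mathcal C)$ at $z_t$.

Then keep the part of the body where $\langle g_t,x-z_t\rangle\le0$.

Suppose no $\varepsilon$-solution is queried during $T$ rounds. In both cases, $\|g_t\|_*\le1$ and $\langle g_t,x^*-z_t\rangle\le-\varepsilon D/2$. Put $\delta=\varepsilon D/(2\sqrt k)$. Since $k\delta\le D$, the remaining body contains
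$$x^*+\big\{y:\|y\|_\infty\le\delta,\ |\langle g_t/\sqrt k,y\rangle|\le\delta\text{ for all }t\le T\big\}.$$
Because $\|g_t\|_2\le\sqrt k$, these constraints form a matrix $A$ with $d+T$ rows of Euclidean norm at most 1. The AM–GM inequality gives $\det(A^\top A)\le(1+T/d)^d$. By Facts 3 and 4,
$$(2\delta)^d(1+T/d)^{-d/2}\le(1-1/e)^T(4eD/k)^d.$$
With $y=T/d$, this implies $0.45y-\frac12\log(1+y)\le\log(4e/(\varepsilon\sqrt k))$. Thus $T\lesssim d\log(2/(\varepsilon\sqrt k))$. Running past this bound and returning the best queried point gives an $\varepsilon$-solution. ∎

### B.3 Lower Bound

**Lemma B.3.** *Suppose every row of $A\in\mathbb R^{R\times d}$ has $\|\cdot\|_*\le1$, and $A\mathcal C\supseteq y_0+[-\rho,\rho]^R$. If $\delta:=3\varepsilon D/\rho\le\delta_0$, then $N(\varepsilon)\gtrsim R\log(1/\delta)$.*

*Proof.* Let $F$ be an instance of Fact 2. After one query, we may shift it so that $F(0)=2$, and hence $F\ge1$. To handle queries outside the cube, we use the perspective extension from arXiv:2612.37288, Appendix A.2:
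$$\widehat F(y)=t(y)F(y/t(y)),\qquad t(y)=\max\{1,\|y\|_\infty\}.$$

For an oracle subgradient $q$ at $z$, the number $\alpha=F(z)-\langle q,z\rangle$ lies in $[0,2]$. The jointly convex function $tF(y/t)$ is therefore nondecreasing in $t\ge t(y)$, and $\widehat F$ is convex as its partial minimum. With $z=y/t(y)$, every vector in $q+\alpha\,\partial t(y)$ is a subgradient of $\widehat F$ at $y$ and has $\ell_1$ norm at most 3.

It follows that $f(x)=\frac\rho3\widehat F((Ax-y_0)/\rho)$ belongs to $\mathcal F$, and one query to $F$ simulates one query to $f$. Also, $\widehat F(y)\ge F(y/t(y))$, with equality on the cube. So an $\varepsilon$-solution for $f$ gives a point of error at most $\delta$ for $F$. Fact 2 applies, and decreasing $\delta_0$ absorbs the extra query. ∎

Take $H$ from Fact 1. For $v=(v^1,\dots,v^h)\in(\mathbb R^n)^h$, Cauchy–Schwarz gives
$$\frac1b\sum_{i=1}^h\|Hv^i\|_1\ge\frac{c_0}{\sqrt n}\|v\|_1.\tag{5}$$
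Define a sign matrix $M$, with rows indexed by $(\tau,j)\in\{\pm1\}^h\times[b]$, by $(Mv)_{\tau,j}=\sum_i\tau_i(Hv^i)_j$. Then (5) reads
$$\frac1b\sum_{j=1}^b\max_\tau\,(Mv)_{\tau,j}\ge\frac{c_0}{\sqrt n}\|v\|_1.\tag{6}$$

We apply Lemma B.3 twice with $\rho=c_0D/(4\sqrt n)$, so that $\delta=12\varepsilon\sqrt n/c_0$. The condition $\delta\le\delta_0$ holds for all $n\le n_0:=\lfloor(c_0\delta_0/(12\varepsilon))^2\rfloor$, and $n_0\asymp\varepsilon^{-2}$.

*The cost of the group size.* Take $b=k$, $h=m$ and
$$n=\min\{n_0,\max\{1,\lfloor c_0k\rfloor\}\}\asymp\min\{k,\varepsilon^{-2}\}.$$
Write $x_{j,i}$ for the $i$-th coordinate of group $j$, and set $(Ax)_{i,a}=\sum_jH_{ja}x_{j,i}$. Each row of $A$ has one entry $\pm1$ in each group.

The set $\mathcal C$ contains $[0,D/(2k)]^d$, a translate of $\frac D{4k}[-1,1]^d$. The image of this centered cube has support function $\frac D{4k}\sum_i\|Hv^i\|_1$, which is at least $\rho\|v\|_1$ by (5). The image therefore contains $[-\rho,\rho]^{nm}$, and
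$$N(\varepsilon)\gtrsim nm\log(1/\delta),\qquad\text{where}\quad1/\delta\ge\max\big\{2,\ c_0/(12\varepsilon\sqrt k)\big\}.$$
This proves the second case of the theorem and the term $m/\varepsilon^2$ in the first.

*The cost of selecting groups.* It remains to prove $N(\varepsilon)\gtrsim\Lambda/\varepsilon^2$ when $\Lambda\ge\log4$. Take
$$n=n_0,\qquad b=\lceil\max\{D,\varepsilon^{-2}\}\rceil,\qquad h=\lfloor\log_2(k/b)\rfloor\gtrsim\Lambda.$$
Then $n\le c_0b$. Choose one coordinate in each of $2^hb\le k$ groups and label these coordinates by $(\tau,j)$. Let $A$ act as $M^\top$ on them and as zero elsewhere.

Given $v$, choose for each $j$ a sign vector $\tau$ maximizing $(Mv)_{\tau,j}$, and put mass $D/(2b)\le1/2$ on that coordinate. The resulting point $x$ lies in $\mathcal C$, and (6) gives $\langle v,Ax\rangle\ge\rho\|v\|_1$. Thus $A\mathcal C\supseteq[-\rho,\rho]^{nh}$, and $N(\varepsilon)\gtrsim nh\gtrsim\Lambda/\varepsilon^2$. ∎

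## C Proof of Theorem 3.2

**The game.** Set
$$n=\Big\lfloor\Big(\frac{c_0}{17\varepsilon}\Big)^2\Big\rfloor,\qquad b=\lceil n/c_0\rceil\le\varepsilon^{-2},\qquad h=\Big\lfloor\log_2\frac{k\varepsilon^2}{11D}\Big\rfloor\ge2,$$
$$R=nh,\qquad L=\lfloor R/2\rfloor,\qquad\gamma=\frac{c_0}{2\sqrt n}\in(8\varepsilon,1),\qquad T=L\lfloor m/12\rfloor.$$
This $T$ has the claimed order.

With $M$ as in (6), put $\xi_q=-\frac12M(e_q-\mathbf1/R)$ for $q\in[R]$. These vectors have entries in $[-1,1]$ and sum to zero. A probability vector $p$ with at most $L$ nonzero entries satisfies $\|p-\mathbf1/R\|_1\ge1$. By (6), some row $\omega$ of $M$ then satisfies
$$-\sum_qp_q\xi_{q,\omega}\ge\gamma.\tag{7}$$

**The objective.** Write $\psi_i=\phi_i'$, which is odd and strictly increasing. Let $J$ consist of the $\lceil D\rceil$ groups with the largest values of $\min_{i\in I_j}\psi_i(1/4)$, and let $s>0$ be the smallest of these values. Every coordinate in a group of $J$ has $\psi_i(1/4)\ge s$.

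From every other group, select one coordinate with $\psi_i(1/4)\le s$. From the selected coordinates, form disjoint sets $S_\omega$ of size $\lfloor8D\rfloor+1$, one for each row of $M$. There are enough coordinates because $9D\,2^hb+2D\le k$. Define
$$f(x)=\max_{q\in[R]}\sum_\omega\xi_{q,\omega}\sum_{i\in S_\omega}x_i\;-\;\frac\gamma m\sum_{j\in J}\sum_{i\in I_j}x_i.$$

Then $f\in\mathcal F$. Its first term is nonnegative because $\sum_q\xi_q=0$. The point equal to $1/2$ on the groups in $J$ and zero elsewhere is feasible, so
$$f^*\le-\gamma|J|/2.\tag{8}$$

**Optimality conditions.** Fix any step sizes. Let $q_t$ be the piece returned at time $t$, and put $\theta_{t,i}=\psi_i(x_{t,i})$. The origin satisfies the budget constraint strictly, so the KKT conditions for (2) give
$$\theta_{t+1,i}=\theta_{t,i}-\eta_tg_{t,i}-\lambda_tv_{t,i}-\mu_{t,i}.\tag{9}$$
Here $\lambda_t\ge0$ and $v_t\in\partial\|\cdot\|(x_{t+1})$. The box multiplier $\mu_{t,i}$ can be positive only if $x_{t+1,i}=u_i$, and negative only if $x_{t+1,i}=-l_i$.

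**Lemma C.1.** *Every interval $W$ of at most $L$ consecutive times satisfies $\sum_{t\in W}(\gamma\eta_t-\lambda_t)<2s$.*

*Proof.* Suppose the inequality fails, so that $\sum_W\eta_t>0$. Apply (7) with $p_q$ proportional to $\sum_{t\in W:\,q_t=q}\eta_t$. This gives a row $\omega$ for which the numbers $\Delta_t=-\eta_t\xi_{q_t,\omega}-\lambda_t$ sum to at least $2s$ over $W$.

Let $t_0=\min W$, and let $t_1$ be the first time with $\sum_{t=t_0}^{t_1}\Delta_t\ge2s$. By minimality, every suffix of this sum is nonnegative. For $i\in S_\omega$, (9) shows that
$$\theta_{t+1,i}\ge\theta_{t,i}+\Delta_t\qquad\text{unless }x_{t+1,i}=u_i.$$

The coordinates of $S_\omega$ lie in distinct groups. At any time, at most $4D$ of them have absolute value at least $1/4$. Hence more than $4D$ of them satisfy $x_{t_0,i}>-1/4$, and so $\theta_{t_0,i}\ge-s$. Consider such a coordinate $i$.

- If it never equals $u_i$ at times $t_0+1,\dots,t_1+1$, then $\theta_{t_1+1,i}\ge-s+2s\ge\psi_i(1/4)$.
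- Otherwise, summing from its last visit to $u_i$ gives $\theta_{t_1+1,i}\ge\psi_i(u_i)\ge\psi_i(1/4)$.

Thus more than $4D$ coordinates of $S_\omega$ are at least $1/4$ at time $t_1+1$. This contradicts feasibility. ∎

**The rewarded groups.** Fix $j\in J$. Its coordinates stay nonnegative. Indeed, if $x_{t,i}\ge0>x_{t+1,i}$, then $g_{t,i}$, $v_{t,i}$ and $\mu_{t,i}$ are all nonpositive. Equation (9) then gives $\theta_{t+1,i}\ge0$, a contradiction.

Put $Z_t=\sum_{i\in I_j}\theta_{t,i}\ge0$, so $Z_1=0$. Suppose $Z_{t+1}>0$. Then $\sum_{i\in I_j}v_{t,i}=1$. Moreover, $\mu_{t,i}\ge0$ on $I_j$. This is clear where $x_{t+1,i}>0$. Where $x_{t+1,i}=0$, we have $v_{t,i}=0$, and (9) gives $\mu_{t,i}=\theta_{t,i}+\eta_t\gamma/m\ge0$. Summing (9) over the group yields
$$Z_{t+1}\le Z_t+\gamma\eta_t-\lambda_t\qquad\text{whenever }Z_{t+1}>0.$$

For $t\le T$, sum this inequality from the last time at which $Z$ vanished, and split that range into intervals of length at most $L$. Lemma C.1 gives
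$$Z_t\le2s\lceil t/L\rceil\le ms/6.$$
Each coordinate above $1/4$ contributes at least $s$ to $Z_t$, so there are at most $m/6$ of them. The mean of $x_t$ over $I_j$ is therefore at most $\frac14+\frac16\cdot\frac34=\frac38$.

This bound holds for every $j\in J$ and passes to every convex combination $x$ of $x_1,\dots,x_T$. Hence $f(x)\ge-\frac38\gamma|J|$, and (8) gives $f(x)-f^*\ge\gamma|J|/8>\varepsilon D$. ∎

## D Proof of Proposition 3.3

Suppose $\Phi$ is twice continuously differentiable near $\mathcal C$ and has minimum $\Phi(0)=0$. Suppose also that
$$\Phi(x)\le A,\qquad g^\top\nabla^2\Phi(x)^{-1}g\le2D\qquad\text{for all }x\in\mathcal C,\ \|g\|_*\le1.$$
Cauchy–Schwarz and Taylor's formula give $\mathcal B_\Phi(y,x)\ge\langle g,y-x\rangle^2/(4D)$ on $\mathcal C$. The three-point inequality for (2) then yields
$$\eta\langle g_t,x_t-x^*\rangle\le\mathcal B_\Phi(x^*,x_t)-\mathcal B_\Phi(x^*,x_{t+1})+\eta^2D.$$
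With $\eta=\sqrt{A/(DT)}$, the average iterate has error at most $2\sqrt{AD/T}$. So $T\ge4A/(D\varepsilon^2)$ suffices.

(a) Here $1/\phi_i''(z)=|z|+\beta$, so
$$g^\top\nabla^2\Phi(x)^{-1}g\le\sum_j\Big(\max_{i\in I_j}|x_i|+\beta\Big)\le2D.$$
Also $\phi_i(z)\le|z|\log(1+1/\beta)$ on $[-1,1]$, and $\|x\|_1\le mD$. We may take $A=mD\log(1+k/D)$.

(b) In the notation of Appendix B.1, $\Phi^*(\theta)=2D\log\mathbb E_{p_0}e^{\langle\theta,v\rangle}$. The convex hull of the atoms is the unit ball of $\|\cdot\|$. Hence $\nabla\Phi^*$ is a diffeomorphism onto $\{\|x\|<2D\}$, which contains $\mathcal C$.

At corresponding points, $\nabla^2\Phi^{-1}=\nabla^2\Phi^*$ is $2D$ times the covariance of a random atom. Since $|\langle g,v\rangle|\le1$, the Hessian condition holds.

Finally, for $x=x(p)$ with $p\in P$, the mixture $(p+p_0)/2$ has mean $x/(2D)$. The Gibbs variational inequality, convexity of KL and (3) give
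$$\Phi(x)\le2D\,\mathrm{KL}\Big(\frac{p+p_0}2\,\Big\|\,p_0\Big)\le D\log\frac{k2^m}{D}.$$
We may take $A=D(m+\log(k/D))$. ∎
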